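\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\mfs}{\textsc{MinFairnessScores}}
\newcommand{\sampler}{\textsc{FairScoresSampler}}

\title{Fair Column Subset Selection with One Extra Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair column subset selection, one set of columns has to represent two groups of rows. A relative-error guarantee holds for both groups once the leverage scores of the chosen columns reach a threshold in each. The main result of Matakos, Ordozgoiti and Thejaswi is that, if $c$ columns suffice for this, then at most $\lceil 3c/2\rceil+1$ such columns can be found in polynomial time. We give a short elementary proof of the stronger bound $c+1$. We sort the columns by the scores of one group, bubble-sort them into the order of the other, always making the cheapest swap, and keep the shortest feasible prefix that appears. The change of algorithm is necessary: the original theorem attributes its bound to a particular greedy rule, and for that rule it is false. We give instances on which the rule selects $2c-1$ columns.
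\end{abstract}

\section{Introduction}\label{sec:intro}
Column subset selection summarizes a data matrix by a few of its own columns. When the rows belong to two populations, a summary that is accurate overall may serve one of them badly. \citet{mot} therefore introduced \emph{fair column subset selection}, in which a common set of columns must reconstruct each group almost as well as its best rank-$k$ approximation does.

Their approach leads to a covering problem. Column $i$ carries two leverage scores $\alpha_i$ and $\beta_i$, one per group, and we seek the fewest columns for which both totals reach a threshold $\theta$. Write $c$ for this minimum. They show that finding it is NP-hard. Their main theorem \citep[Theorem~3]{mot} states that a polynomial-time algorithm, \sampler, finds a solution with at most $\lceil 3c/2\rceil+1$ columns. The argument splits into cases according to the length of a first greedy stage and compares partial sums with several segments of an optimal solution. They ask whether the ratio can be improved.

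Is there a simpler route to this guarantee? There is, provided that we stop ranking the columns by the fixed sum $\alpha_i+\beta_i$. Rank them by $\alpha_i+\lambda\beta_i$ and let $\lambda$ grow from zero. The top $c$ columns always satisfy at least one group. They satisfy the first group at the start and the second at the end, and they change one column at a time. At the changeover, $c+1$ columns satisfy both.

What we prove is thus the approximation guarantee, on all instances and with a better bound, for a different selection rule. The assertion about \sampler{} itself cannot be proved, because it has counterexamples. Our contributions are the following.
\begin{itemize}
\item We prove from first principles that a bubble sort finds a solution with at most $c+1\le\lceil 3c/2\rceil+1$ columns (Theorem~\ref{thm:main}).
\item We show that \sampler{} can return $2c-1$ columns, and we locate the error in its analysis (Theorem~\ref{thm:greedy}).
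\end{itemize}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:problem} states the problem and gives the counterexample. Section~\ref{sec:sorting} contains the algorithm and its entire proof, which uses no other result. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The problem comes from fair dimensionality reduction, and the ideas in our proof come from parametric optimization.

\medskip\noindent\textbf{Fair dimensionality reduction.}
\citet{pkb} analysed deterministic leverage-score sampling for one group, and \citet{mot} formulated the two-group problem studied here. \citet{song} handle many groups with a randomized bicriteria algorithm. It selects $O(k\log k)$ columns, and its error factor grows with $k$. For two-group fair PCA, \citet{samadi} showed, using extreme points of a linear program, that one extra dimension suffices.

\medskip\noindent\textbf{Parametric optimization.}
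Combining two objectives with a multiplier and then passing between optimal solutions by single exchanges is the method of \citet{ravi} for constrained spanning trees. We borrow this idea. The sequence of orders obtained by projecting planar points onto a rotating line is also classical \citep{goodman}. Here one such sequence treats all cardinalities at once, so we search neither for a multiplier nor for $c$.

\medskip\noindent\textbf{Knapsack covering.}
Our problem is a two-dimensional knapsack-cover problem with unit costs, so standard rounding \citep{frieze,pritchard} gives another route to the bound $c+1$. A vertex of the linear relaxation has at most two fractional coordinates \citep[cf.][Lemma~3]{pritchard}, and rounding up an optimal vertex selects fewer than $c+2$ items. We have not seen this applied to fair column selection, but we do not claim the bound as a new fact about knapsack problems. That route needs the structure of vertices and a polynomial-time algorithm for finding an optimal one. Ours needs neither.

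\section{Problem statement}\label{sec:problem}
We follow the setting of \citet{mot}. Let $[n]=\{1,\dots,n\}$. For a matrix $X$, let $X_k$ be its best rank-$k$ approximation and $X^+$ its pseudoinverse.

\begin{definition}[Leverage scores]
Let the columns of $V\in\mathbb R^{n\times k}$ be the top $k$ right singular vectors of $X$. The rank-$k$ leverage score $\ell^{(k)}_i(X)$ is the squared Euclidean norm of row $i$ of $V$.
\end{definition}

The scores are nonnegative and sum to $k$. The next result explains their use. It was originally stated for the columns of largest score, so Appendix~\ref{app:error} checks it for arbitrary sets.

\begin{theorem}[\citealp{pkb}]\label{thm:error}
Let $0<k<\operatorname{rank}(X)$ and $\epsilon\in(0,1)$. If $\sum_{i\in S}\ell^{(k)}_i(X)\ge k-\epsilon$ and $C$ consists of the columns of $X$ indexed by $S$, then
\[
\|X-CC^+X\|_F^2\le(1-\epsilon)^{-1}\|X-X_k\|_F^2 .
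\]
\end{theorem}

Let the two groups of rows form matrices $A$ and $B$, each with $n$ columns. Put $\alpha_i=\ell^{(k)}_i(A)$ and $\beta_i=\ell^{(k)}_i(B)$, and write $\alpha(S)=\sum_{i\in S}\alpha_i$ and $\beta(S)=\sum_{i\in S}\beta_i$.

\begin{problem}[\mfs]\label{prob:mfs}
Let $0<k<\min\{\operatorname{rank}(A),\operatorname{rank}(B)\}$, and let $\theta=k-\epsilon$ with $\epsilon\in(0,1)$. Call $S\subseteq[n]$ \emph{feasible} if $\alpha(S)\ge\theta$ and $\beta(S)\ge\theta$. Find a feasible set of minimum size.
\end{problem}

The set $[n]$ is feasible, so the minimum size $c$ exists. As in \citet{mot}, the selection algorithms receive the scores and the threshold as input.

\medskip\noindent\textbf{Limitations of the greedy rule.}
\sampler{} works in two stages. The first takes columns in decreasing order of $\alpha_i+\beta_i$ until one group reaches the threshold. The second adds the best remaining columns for the other group until the set is feasible.

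\begin{theorem}\label{thm:greedy}
For every $c\ge2$ there is an instance of Problem~\ref{prob:mfs} with optimum $c$ on which \sampler{} returns $2c-1$ columns, however ties are broken. For $c\ge6$ this exceeds $\lceil 3c/2\rceil+1$.
\end{theorem}

\begin{proof}
Let $k=1$, $\theta=1/2$, $q=c-1$ and $N=2q(q+1)$. We measure scores in units of $1/(2N)$, so that the threshold is $N$, and use the following columns.
\begin{center}
\begin{tabular}{lcccc}
\toprule
type & number & $\alpha_i$ & $\beta_i$ & $\alpha_i+\beta_i$\\
\midrule
heavy  & $1$ & $2q$   & $N-q$ & $N+q$\\
decoy  & $q$ & $2q+2$ & $0$   & $2q+2$\\
good   & $q$ & $2q$   & $1$   & $2q+1$\\
filler & $N$ & $0$    & $1$   & $1$\\
\bottomrule
\end{tabular}
\end{center}
The scores of each group total $2N$ units, so they form a probability vector $p$. Let $u$ be the unit vector with entries $\sqrt{p_i}$. The matrix $I+uu^T$ has singular values $2,1,\dots,1$ and top right singular vector $u$. It therefore has full rank and leverage scores $p$, and the table describes a valid instance.

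The heavy column and the $q$ good columns have totals $(N,N)$. Any $q$ columns have $\beta$-total at most $(N-q)+(q-1)<N$. Hence the optimum is $q+1=c$.

The first stage takes the heavy column and then decoys. After $q-1$ decoys the totals are $(N-2,N-q)$, so it takes the last decoy as well and stops at $(N+2q,N-q)$. Every remaining column has $\beta_i=1$, so the second stage takes $q$ more. This makes $2q+1=2c-1$ columns.
\end{proof}

For $c=6$ the instance has $71$ columns, and the greedy rule returns $11$ where the stated bound is $10$. The original proof fails at its last inequality, which adds the $\beta$-scores of first-stage columns to those of part of an optimal solution. A column that belongs to both, such as the heavy one, is counted twice.

\section{Sorting pairs of leverage scores}\label{sec:sorting}
In the instance above, the optimal solution is a prefix of the order given by $\alpha_i+3\beta_i$. Sorting works there once the weight is chosen well. Our algorithm runs through the weights by swapping neighbours in a list.

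An \emph{ascent} in a list of the columns is a pair $(i,j)$ such that $i$ immediately precedes $j$ and $\beta_i<\beta_j$. Its \emph{price} is
\[
\frac{\alpha_i-\alpha_j}{\beta_j-\beta_i},
\]
the loss in $\alpha$ per unit gained in $\beta$ when $j$ replaces $i$.

\begin{algorithm}[ht]
\caption{\textsc{CheapestSwap}}\label{alg:swap}
\DontPrintSemicolon
\KwIn{scores $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$ and threshold $\theta$}
\KwOut{a feasible set of columns}
list the columns in nonincreasing order of $\alpha_i$\;
\While{the list has an ascent}{
  swap the two columns of an ascent of least price\;
}
\Return{the shortest feasible prefix among all the lists seen}
\end{algorithm}

Ties may be broken arbitrarily, and the initial list counts as seen.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:swap} makes at most $\binom n2$ swaps and returns a feasible set of at most $c+1$ columns, where $c$ is the optimum of \mfs.
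\end{theorem}

\begin{proof}
Each swap lowers by one the number of pairs of columns in which the smaller $\beta$-score comes first. So after at most $\binom n2$ swaps the algorithm stops, with the list in nonincreasing order of $\beta_i$.

We claim that every list is in nonincreasing order of $\alpha_i+\lambda\beta_i$ for some $\lambda\ge0$. For the initial list take $\lambda=0$. Neighbours $(i,j)$ are in order exactly when
\[
\alpha_i-\alpha_j\ \ge\ \lambda(\beta_j-\beta_i).
\]
For an ascent this says that $\lambda$ is at most its price, and for other neighbours it stays true as $\lambda$ grows. So we can raise $\lambda$ to the least price and the list stays sorted. The two columns to be swapped are then tied, so the next list is sorted too. This proves the claim.

Let $S^*$ be an optimal solution, and let $T$ be the set of the first $c$ columns of any one of the lists. With the $\lambda$ of that list,
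\begin{equation}\label{eq:top}
\alpha(T)+\lambda\beta(T)\ \ge\ \alpha(S^*)+\lambda\beta(S^*)\ \ge\ \theta+\lambda\theta .
\end{equation}
In the final list, $\beta(T)\ge\beta(S^*)\ge\theta$. Consider the earliest list with $\beta(T)\ge\theta$. If it is the initial list, then \eqref{eq:top} with $\lambda=0$ shows that $T$ is feasible. Otherwise the first $c$ columns $T'$ of the preceding list have $\beta(T')<\theta$, and so $\alpha(T')\ge\theta$ by \eqref{eq:top}. The two lists differ by a swap of neighbours, necessarily in positions $c$ and $c+1$. Hence $T\cup T'$ is a feasible prefix of length $c+1$.
\end{proof}

\noindent\textbf{Running time.}
One scan of a list finds its cheapest ascent and its shortest feasible prefix, so the algorithm uses $O(n^3)$ arithmetic operations. This is more than the $O(n\log n)$ of the greedy rule. For data with $m\ge n$ rows, however, it is within the usual $O(mn^2)$ cost of computing the scores by SVD. A swap changes only one prefix set and at most three pairs of neighbours, so storing prefix sums and keeping the prices in a heap lowers the bound to $O(n^2\log n)$.

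\medskip\noindent\textbf{Consequences.}
Since $c+1\le\lceil 3c/2\rceil+1$, Theorem~\ref{thm:main} establishes the polynomial-time guarantee announced by \citet{mot}. Let $C_A$ and $C_B$ consist of the selected columns of $A$ and $B$. Theorem~\ref{thm:error} gives the accompanying error bound
\[
\max\left\{\frac{\|A-C_AC_A^+A\|_F}{\|A-A_k\|_F},\ \frac{\|B-C_BC_B^+B\|_F}{\|B-B_k\|_F}\right\}\le(1-\epsilon)^{-1/2}.
\]
The exact problem is NP-hard \citep[Theorem~2]{mot}, so no polynomial-time algorithm can always avoid the extra column unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}\label{sec:conclusion}
Two-group leverage-score sampling can be solved to within one column by a bubble sort, and the proof consists of one invariant and one inequality. This supplies the guarantee that \sampler{} fails to provide and answers the question of improving the ratio $3/2$. The argument relies on there being a single weight to vary. With $g$ groups, the rounding described in Section~\ref{sec:related} meets at most $g$ fractional coordinates and gives $c+g-1$ columns. It would be interesting to reach that bound by an equally elementary procedure.

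\appendix
\section{Reconstruction error of a feasible set}\label{app:error}
For completeness we verify Theorem~\ref{thm:error}, the bound of \citet{pkb}, for an arbitrary set $S$. It plays no part in the proof of Theorem~\ref{thm:main}.

Let $D$ be the diagonal $0/1$ matrix indicating $S$, and let $G=V^TDV$. The matrix $I-G=V^T(I-D)V$ is positive semidefinite with trace at most $\epsilon$, so $G\succeq(1-\epsilon)I$. Put $Y=DVG^{-1}$. Then $V^TY=I$ and $Y^TY=G^{-1}$, and therefore
\[
(Y-V)^T(Y-V)=G^{-1}-I\preceq\frac{\epsilon}{1-\epsilon}\,I .
\]
Let $E=X-X_k=X(I-VV^T)$. From $V^TY=I$ and $EV=0$ we get
\[
X-XYV^T=E-E(Y-V)V^T,
\]
and the two terms on the right are orthogonal in the Frobenius inner product. The columns of $XYV^T=XDVG^{-1}V^T$ lie in the column span of $C$. Hence
\[
\|X-CC^+X\|_F^2\le\|E\|_F^2+\|E(Y-V)\|_F^2\le(1-\epsilon)^{-1}\|E\|_F^2 .
\]

\end{document}
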